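# A Note on Neural Network Degeneracy: The Width Below Which Hinge Loss Training Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) is degenerate when its weight vector is zero, so that it gives every point the label of the larger class. We show that the same failure governs the training of neural networks, even though their features are learned. Take Gaussian inputs in $\mathbb R^d$ and unbalanced labels that depend on a fixed number of directions. Let $k$ be the least degree at which the polynomial kernel SVM is not degenerate. We train all the weights of a two-layer ReLU network of width $m$ by gradient flow on the expected hinge loss, starting from random weights of the usual scale and the best constant threshold. If $k\ge2$ then, apart from a boundary case, the outcome changes at $m\asymp d^k$. For $1\ll m\ll d^k$, *every* output weight becomes exactly zero in finite time, with probability tending to one, and training stops. For $m\gg d^k$ the network escapes. Stochastic gradient descent with small square-summable steps collapses in the same way. Finally, $k$ can be arbitrarily large for problems that two neurons classify almost perfectly, and for problems that the same network solves at width $m\gg d$ under the logistic loss.

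## 1 Introduction

Examples $(x,y)$ are drawn from a distribution on $\mathbb R^d\times\{-1,1\}$. The input $x$ is standard Gaussian. The label depends on it through the vector $z=Px$ of its first $r$ coordinates:¹
$$\Pr(y=-1\mid x)=\eta(z).$$
The measurable function $\eta:\mathbb R^r\to[0,1]$ stays fixed as $d$ grows. Class $-1$ is the smaller one, so $p=\mathbb E\eta$ lies in $(0,\frac12)$. We fit a two-layer network using the loss of the SVM:
$$f_\theta(x)=b+\sum_{j=1}^m a_j\,\sigma(u_j\cdot\tilde x),\qquad R(\theta)=\mathbb E\,(1-yf_\theta(x))_+ .$$
Here $\sigma(t)=t_+=\max(t,0)$, $\tilde x=(x,1)$ and $u_j=(w_j,\beta_j)$. We write $v=(a,b)$ for the outer layer, $U=(u_1,\dots,u_m)$ for the hidden layer, and $\theta=(v,U)$. The norm $|\cdot|$ is always Euclidean, and $R(f)$ denotes the risk of a function $f$. The best constant is $f=1$, with risk $2p$ and outer layer $v_0=(0,1)$.

Call $g(x,y)=y\lambda(x,y)$ *admissible* at $\theta$ if $0\le\lambda\le1$, with $\lambda=1$ where $yf_\theta<1$ and $\lambda=0$ where $yf_\theta>1$. The function $\lambda$ plays the part of the SVM dual coefficients. Each admissible $g$ gives a *velocity* $V=\mathbb E[g\nabla_\theta f_\theta]$. Gradient flow is an absolutely continuous curve that follows a velocity at almost every time:
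$$\dot b=\mathbb E g_t,\qquad \dot a_j=\mathbb E[g_t\,\sigma(u_j\cdot\tilde x)],\qquad \dot u_j=a_j\,\mathbb E[g_t\mathbf 1\{u_j\cdot\tilde x>0\}\,\tilde x].\tag{1}$$
The initial weights are independent, with an arbitrary fixed gain $\alpha\ge0$:
$$w_j\sim N(0,I/d),\qquad \beta_j\sim\mathrm{Unif}[-1,1],\qquad a_j\sim N(0,\alpha^2/m),\qquad b=1.\tag{2}$$
Starting the threshold at the best constant follows common practice for unbalanced classes [16]. For $\alpha>0$ the initial network still fluctuates by an amount of order one.

Throughout, $m=m(d)$ tends to infinity and is at most polynomial in $d$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants independent of $d$ and $m$.

For fixed $U$, the outer layer solves an SVM problem without the regularizer. Rifkin, Pontil and Verri [1] proved that an SVM has weight vector zero exactly when the larger class, reweighted by multipliers in $[0,1]$, matches the size and the feature sum of the smaller class. They judged this condition too restrictive to matter in practice. Null solutions were studied earlier for linear programming classifiers [2], and a failure of the linear SVM under severe imbalance appears in [3]. All of this concerns fixed features.

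One would expect a network to repair poor features. For smooth losses, there are global convergence results at infinite width [4], and narrow networks are known to find hidden directions [5, 6]. For the hinge loss there are positive results on separable data [7] and on certain parities [8]. The effect of class imbalance on gradient descent has been analyzed as a delay in learning the smaller class [13].

The closest negative results are the following. Nonsmooth local minima of the hinge loss are studied in [9]. The spurious minima found in [10] for the square loss become rare, experimentally, once a few neurons are added. Wide networks can converge to a linear fit under the square loss, on specially chosen low-dimensional data with zero initial biases [11] or very small initial weights [12]. *Frozen* random features need width about $d^k$ to express polynomials of degree $k$ [14], but training can amplify even a tiny advantage of the initial features [15].

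Here we show that, under the hinge loss, unlimited training of the features need not help at all, and we determine the width at which this failure ends. That width is $d^k$, where $k$ is the first degree at which the condition of [1] fails for polynomial features. Section 2 shows that degeneracy holds robustly on a large set of hidden layers. Section 3 shows that below the critical width the flow reaches $a=0$ before it can leave this set (Theorem 7), and that above it the flow escapes (Theorem 8). Section 4 treats stochastic gradient descent.

¹ The initialization and the flow are rotation invariant, so these coordinates stand for any $r$ orthonormal directions unknown to the learner.

## 2 Degeneracy of Polynomial and ReLU Features

We first restate the condition of [1, Theorem 7] for a distribution.

**Definition 1** *A **certificate** of degree $j$ is a measurable function $h(z)$ such that*
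$$-\eta\le h\le1-2\eta\tag{3}$$
*and $\mathbb E[hq]=0$ for every polynomial $q(z)$ of degree at most $j$. It is **strict** if both inequalities in (3) are strict on a set of positive measure. The problem is **(strictly) degenerate in degree $j$** if it has a (strict) certificate of that degree. Its **index** is the least degree in which it is not degenerate.*

The multipliers of [1] are $(h+\eta)/(1-\eta)$.

**Lemma 2** *a. If $h$ is a certificate and $\nu=\min(h+\eta,\,1-2\eta-h)$, then every integrable $f$ satisfies*
$$R(f)-2p\ \ge\ \mathbb E[\nu\,|f-1|]-\mathbb E[hf].\tag{4}$$
*b. The problem is degenerate in degree $j$ if and only if $R(q)\ge2p$ for every polynomial $q(z)$ of degree at most $j$.*

PROOF: Write $F=f-1=F_+-F_-$. Then
$$R(f)=2p+\mathbb E[\eta F_++(1-2\eta)F_-]+\mathbb E[\eta(2+F)_-].$$
(a) Adding $hF$ to the first integrand gives $(\eta+h)F_++(1-2\eta-h)F_-\ge\nu|F|$. Also $\mathbb E[hF]=\mathbb E[hf]$, since $\mathbb Eh=0$.

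(b, $\Rightarrow$) This follows from (a).

(b, $\Leftarrow$) The vectors of moments up to degree $j$ of the functions satisfying (3) form a compact convex set. If it misses the origin, some polynomial $q$ of degree at most $j$ has $\mathbb E[hq]>0$ for all such $h$. Choosing $h=-\eta$ where $q>0$, and $h=1-2\eta$ elsewhere, gives $\mathbb E[\eta q_++(1-2\eta)q_-]<0$. Since $\mathbb E(2+tq)_-=o(t)$, we get $R(1+tq)<2p$ for small $t>0$. $\square$

A quadratic regularizer cannot offset a first-order gain. Hence Definition 1 describes exactly when the polynomial kernel SVM, trained on the whole distribution, has weight vector zero.

Polynomials are dense in $L^1$, so the index is finite exactly when $\Pr(\eta>\frac12)>0$, that is, when some classifier beats the constant one. Degeneracy without strictness is a boundary case: if $h$ certifies $\eta$, then $(1-t)h$ is a strict certificate for $(1-t)\eta$ whenever $0<t<1$.

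We give three examples with $r=1$. The last two use a simple correction. Given $K$, a bounded interval $I$ and a bounded function $h_0$, inverting the Gram matrix of $1,z,\dots,z^{K-1}$ on $I$ gives a function $h_1$ supported on $I$ with
$$\mathbb E[(h_0+h_1)z^i]=0\quad(0\le i<K),\qquad |h_1|\le C_{K,I}\max_{i<K}|\mathbb E[h_0z^i]|.$$

*A slab.* Let $\eta=\mathbf 1\{|z|\le s\}$, with $p<\frac12$. The two-neuron network $|z|-s$ makes no errors. By symmetry, $h=(p-\eta)/(1-p)$ is a strict certificate of degree 1. The polynomial $1+z^2-s^2$ has risk below $2p$, so the index is 2.

*A slab with a little noise.* Now flip each label with probability $s^2$, where $s$ is small. The same two neurons have error $s^2$, a vanishing fraction of $p\asymp s$. Let $h_0=-\eta$ on the slab. On $s<|z|\le3s$, let $h_0$ be the constant that makes $\mathbb Eh_0=0$, which tends to $\frac12$. Let $h_0=0$ elsewhere. The first moment of $h_0$ vanishes, and each higher moment is $O(s^3)$. The correction on $[1,2]$ is therefore smaller than $s^2$ for small $s$, so it respects (3) strictly. For every $K$, this problem is strictly degenerate in degree $K-1$ once $s$ is small enough.

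*The logistic model.* Let $\eta=1/(1+e^{\tau-z})$ and $h_0=-\eta\mathbf 1\{z>\tau-1\}$. The first $K$ moments of $h_0$ are $O(\tau^Ke^{-(\tau-1)^2/2})$. On $[0,1]$, condition (3) leaves room of order $e^{-\tau}$ on both sides of zero. So this problem too is strictly degenerate in degree $K-1$ once $\tau$ is large enough.

We now pass from polynomials to neurons. Let $H_n$ be the normalized Hermite polynomials. We use Mehler's formula [17] in the following form. If a unit vector $e$ has projection $\varrho e'$ on a subspace $S$, with $|e'|=1$, then
$$\mathbb E[H_n(e\cdot x)\mid\mathrm{proj}_Sx]=\varrho^nH_n(e'\cdot x).\tag{5}$$

The next lemma says that nearly orthogonal neurons cannot cancel one another in $L^1$, even when they far outnumber the dimension.

**Lemma 3** *For every positive integer $N$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $e_1,\dots,e_m$ be unit vectors in any dimension with $|e_i\cdot e_j|\le m^{-1/N}$ for $i\ne j$, and let $|t_j|\le3$. Then, for all $a$ and $b$,*
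$$\mathbb E\Big|b+\sum_ja_j\sigma(e_j\cdot x+t_j)\Big|\ge c|a|.$$

PROOF: Constants here depend only on $N$. Let $\psi_j$ be what remains of $\sigma(e_j\cdot x+t_j)$ after its Hermite components of degree below $2N$ are removed. No translate of $\sigma$ is a polynomial, so compactness of $[-3,3]$ gives $\|\psi_j\|_2\ge c$ and $\|\psi_j\|_6\le C$.

Write the function in the statement as $F=Q+\Psi$, where $\Psi=\sum a_j\psi_j$. Then $Q$ is a polynomial of degree below $2N$, and it is orthogonal to $\Psi$. By (5), $|\mathbb E\psi_i\psi_j|\le Cm^{-2}$ for $i\ne j$. Hence $\|\Psi\|_2\ge c|a|$ for large $m$.

Next expand $\mathbb E\Psi^4$ over quadruples of indices. The quadruples in which no index occurs exactly once contribute at most $C|a|^4$. Suppose that $i$ occurs exactly once. For large $m$, the projection of $e_i$ on the span of the other vectors of the quadruple has length at most $2m^{-1/N}$. Condition on the projection of $x$ on that span. By (5) and Hölder's inequality, the expectation of the product of the four $\psi$'s is at most $Cm^{-2}$ in absolute value. These quadruples therefore contribute at most $Cm^{-2}(\sum|a_j|)^4\le C|a|^4$.

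Thus $\|\Psi\|_4\le C\|\Psi\|_2$. Gaussian hypercontractivity [17] gives $\|Q\|_4\le C\|Q\|_2$. By orthogonality, $\|F\|_4\le C\|F\|_2$. Hölder's inequality now yields
$$\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge c\|F\|_2\ge c|a|.\qquad\square$$

**Theorem 4** *Suppose the problem is strictly degenerate in degree $k-1$, where $k\ge1$. There are $\delta,\gamma,c\in(0,1)$ and $m_0$, depending only on $\eta$ and $k$, with the following property. Let $m\ge m_0$ and $\rho=m^{-1/(16k)}$. Let $U^\circ$ be a hidden layer satisfying, for all $i\ne j$,*
$$\big||w_j|-1\big|\le\rho,\quad|w_i\cdot w_j|\le\rho,\quad|Pw_j|\le\rho,\quad|\beta_j|\le2,\quad\sum_j|Pw_j|^{2k}\le\delta.\tag{6}$$
*Then, for every $v$ and every $U$ with $|U-U^\circ|\le\gamma$,*
$$R(v,U)-2p\ \ge\ \gamma|a|\qquad\text{and}\qquad R(v,U)-2p\ \ge\ \frac c{\sqrt m}\,|v-v_0|.\tag{7}$$

PROOF: Take a strict certificate $h$ of degree $k-1$. We estimate the two terms of (4), first at $U=U^\circ$.

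Choose a bounded set $A\subset\mathbb R^r$ with $\mathbb E[\nu\mathbf 1_A]>0$, and fix $z\in A$. Let $w_j^\perp$ be the last $d-r$ coordinates of $w_j$. As a function of the last $d-r$ coordinates of $x$, the function $f_\theta-1$ has the form in Lemma 3, with coefficients $a_j|w_j^\perp|$ and
$$e_j=\frac{w_j^\perp}{|w_j^\perp|},\qquad t_j=\frac{\beta_j+Pw_j\cdot z}{|w_j^\perp|}.$$
For large $m$, condition (6) gives $|w_j^\perp|\ge\frac12$, $|t_j|\le3$ and $|e_i\cdot e_j|\le2\rho\le m^{-1/(32k)}$. Applying the lemma and integrating over $z$, we obtain $\gamma\in(0,1)$ with
$$\mathbb E[\nu|f_\theta-1|]\ge3\gamma|a|.$$

The function $h$ is bounded by 1 and has no Hermite component of degree below $k$. So (5) gives $|\mathbb E[h\,\sigma(u_j\cdot\tilde x)]|\le C|Pw_j|^k$. Hence $|\mathbb E[hf_\theta]|\le C\sqrt\delta\,|a|\le\gamma|a|$ for small $\delta$. By (4), $R(v,U^\circ)-2p\ge2\gamma|a|$.

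Since $\mathbb E|u\cdot\tilde x|\le|u|$ for every $u$, we always have
$$|R(v,U)-R(v,U')|\le|a|\,|U-U'|.\tag{8}$$
This proves the first inequality in (7).

The constant function $b$ has risk at least $2p+\min(p,1-2p)|b-1|$. Its risk differs from $R(v,U)$ by at most $|a||U|\le4\sqrt m\,|a|$. Together with the first inequality, this gives $|b-1|\le C\sqrt m\,(R(v,U)-2p)$, and the second inequality follows. $\square$

The constant classifier is therefore a sharp minimum in the outer layer, in the sense of [22], and it remains one when the features move. This depends on the kink in the hinge loss. Under the logistic loss, a constant network is stationary only if every neuron is exactly uncorrelated with $y$.

## 3 The Degenerating Flow

Theorem 4 does not yet decide the outcome of training. The initial outer layer is at distance about $\alpha$ from $v_0$, and $\alpha$ may be much larger than $\gamma$. The hidden layer may then move a distance of order one. If that motion were concentrated on one neuron, the neuron could reach the relevant directions. We must show that the motion is spread over all the neurons.

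We first collect the basic properties of the flow. They hold, as does (8), for the risk $\mathbb E\ell(yf)$ of any convex, nonnegative, 1-Lipschitz loss $\ell$, with admissibility meaning $-yg\in\partial\ell(yf_\theta)$. The proof is a computation, given in Appendix A.

**Lemma 5** *Suppose that initially $|u_j|^2-a_j^2\ge\frac14$ for all $j$. Then the flow exists for all time, is unique, and keeps $|u_j|\ge\frac12$. Moreover:*

*a. $\frac d{dt}R(\theta)=-|\dot\theta|^2$. In particular, $\int_0^T|\dot\theta|\,dt\le\sqrt{T\,R(\theta(0))}$.*

*b. Every velocity $V=(V_v,V_U)$ at a point $\theta=(v,U)$ satisfies $|V_U|\le|a|$ and, for all $v'$,*
$$V_v\cdot(v-v')\le R(v',U)-R(v,U).$$

*c. If $V,V'$ are velocities at points $\theta,\theta'$ with all $|u_j|,|u_j'|\ge\frac12$, then*
$$(V-V')\cdot(\theta-\theta')\le(1+4|a|+4|a'|)\,|\theta-\theta'|^2.$$

Under (2), the hypothesis of the lemma holds with high probability. Also $R(\theta(0))$ has bounded expectation, because $\mathbb E\|f_{\theta(0)}-1\|_2^2\le2\alpha^2$.

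Suppose now that $m\le d^k$, and put $\varepsilon=m^{-1/(8k)}$, so that $\min(d,m)\ge\varepsilon^{-8}$. With high probability, the initial weights satisfy, for all $i\ne j$,
$$|a|\le\alpha+1,\qquad |a_j|,\ \big||w_j|-1\big|,\ |w_i\cdot w_j|,\ |Pw_j|\ \le\ \varepsilon^2.\tag{9}$$
Indeed, each of these $O(m^2)$ inequalities fails with probability at most $C\exp(-c\varepsilon^{-4})$.

**Lemma 6** *Let $m\le d^k$, and fix $T$ and $B$. There is a constant $C$ such that, outside an event of probability $o(1)$, the bound $R(\theta(0))\le B$ implies*
$$|b(t)-1|\le C\varepsilon\quad\text{and}\quad|u_j(t)-u_j(0)|\le C\varepsilon\qquad\text{for all }j\text{ and all }t\le T.$$

PROOF: We compare the flow with the flows obtained by deleting one neuron. Such leave-one-out trajectories are familiar from nonconvex estimation [20]. Constants may depend on $T$ and $B$.

*Step 1: the mean of $g_t$ is small.* Consider any network with $n\in\{m-1,m\}$ neurons that satisfies (9), has initial biases in $[-1,1]$, and has initial risk at most $B+1$. By Lemma 5(a), its path up to time $T$ has length at most $C$.

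Let $\bar\sigma_t(x)$ be the average of its $n$ neurons at time $t$, and let $\bar\mu=\mathbb E\bar\sigma_0\ge c$. By (5) and (9), $\mathrm{Var}\,\bar\sigma_0\le C(1/n+\varepsilon^2)$. Also $\|\bar\sigma_t-\bar\sigma_0\|_2\le|U(t)-U(0)|/\sqrt n$. Hence $\|\bar\sigma_t-\bar\mu\|_2\le C\varepsilon$.

Averaging the equations for the $\dot a_i$ in (1) gives $|\mathbb E[g_t\bar\sigma_t]|\le|\dot\theta|/\sqrt n$. Therefore $\bar\mu|\mathbb Eg_t|\le|\dot\theta|/\sqrt n+C\varepsilon$, and
$$\int_0^T|\mathbb Eg_t|\,dt\le C\varepsilon.\tag{10}$$
For the full network, this is the bound on $b$.

*Step 2: a deleted neuron would feel little force.* Delete neuron $j$. Whenever the remaining network satisfies the hypotheses of Step 1, run its flow, with admissible functions $g^j_t$.² These functions are independent of $(w_j,\beta_j)$. Condition on them and on $\beta_j$, and put
$$J_t(w)=\mathrm{Cov}\big(g_t^j,\ \sigma(w\cdot x+\beta_j)\big).$$

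We use two facts about an $L$-Lipschitz function of a standard Gaussian vector [21]. Its variance is at most $L^2$, and it exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.

The function $J_t$ is 1-Lipschitz, so $\mathrm{Var}\,J_t(w_j)\le1/d$. The average of $\sigma(w_j\cdot x+\beta_j)$ over $w_j$ is a 1-Lipschitz function of $|x|/\sqrt d$. Its variance in $x$ is thus at most $1/d$, which gives $|\mathbb EJ_t(w_j)|\le d^{-1/2}$.

It follows that $\int_0^T|J_t(w_j)|\,dt$ has mean at most $2T/\sqrt d$. This integral is $T$-Lipschitz in $w_j$, so it exceeds its mean by $T\varepsilon$ with probability at most $e^{-d\varepsilon^2/2}=o(1/m)$. Now put
$$G^j_t=\mathbb E[g^j_t\,\sigma(u_j(0)\cdot\tilde x)]=J_t(w_j(0))+\mathbb Eg^j_t\cdot\mathbb E\sigma(u_j(0)\cdot\tilde x).$$
If the full network satisfies (9) and $R(\theta(0))\le B$, then every network with one neuron deleted satisfies the hypotheses of Step 1. By (10) and a union bound, outside an event of probability $o(1)$ we then have
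$$\int_0^T|G_t^j|\,dt\le C\varepsilon\qquad\text{for all }j.$$

*Step 3: comparison.* Let $\theta'(t)$ be the flow without neuron $j$, completed by an idle neuron with $a_j'=0$ and $u_j'=u_j(0)$. The idle neuron does not change the function computed, so $g_t^j$ is admissible at $\theta'(t)$. The resulting velocity agrees with $\dot\theta'(t)$ except in the coordinate $a_j$, where it equals $G^j_t$. Lemma 5(c) gives
$$\tfrac12\tfrac d{dt}|\theta-\theta'|^2\le C|\theta-\theta'|^2+|G_t^j|\,|\theta-\theta'|.$$
Initially $|\theta-\theta'|=|a_j(0)|\le\varepsilon^2$. By Gronwall's inequality, $|\theta-\theta'|\le C\varepsilon$ on $[0,T]$. In particular, $|u_j(t)-u_j(0)|\le C\varepsilon$. $\square$

² We choose $g^j_t$ measurably in $t$ and in the initial weights of the remaining neurons, for instance as the admissible function of least $L^2$ norm that produces the velocity of the flow.

We can now prove the main result.

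**Theorem 7** *Let $k\ge2$, and suppose that the problem is strictly degenerate in degree $k-1$. Let $m\to\infty$ with $m=o(d^k)$. Then, for every gain $\alpha$, the flow (1) started from (2) has the following properties with high probability:*

*a. $R(\theta(t))\ge2p$ for all $t\ge0$.*

*b. By time $C\sqrt m$ the flow has stopped at a local minimum of $R$ with $a=0$ and $b=1$. From then on the network is identically equal to 1.*

PROOF: Take $\delta$ and $\gamma$ from Theorem 4. Fix $\zeta\in(0,\gamma]$, and let $T=(\alpha+1)^2/(\gamma\zeta)$. The initial risk is bounded in probability, so it suffices to fix $B$ and argue on the event $R(\theta(0))\le B$, discarding events of probability $o(1)$.

*The hidden layer satisfies (6) up to time $T$.* The first four conditions follow from (9) and Lemma 6, because $\varepsilon=\rho^2$. For the last, write $\Delta_j=|u_j(t)-u_j(0)|$. Then
$$\sum_j|Pw_j(t)|^{2k}\le4^k\sum_j|Pw_j(0)|^{2k}+4^k\Big(\max_j\Delta_j\Big)^{2k-2}\sum_j\Delta_j^2 .$$
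The first term has expectation $Cm/d^k=o(1)$. In the second, $\sum\Delta_j^2\le TB$ by Lemma 5(a), and $\max\Delta_j\le C\varepsilon$. Since $k\ge2$, this term also tends to zero.

*The outer layer comes close to $v_0$.* Whenever (7) holds, Lemma 5(b) gives
$$\tfrac12\tfrac d{dt}|v-v_0|^2\le2p-R(\theta)\le-\gamma|a|.\tag{11}$$
Integrating over $[0,T]$ gives $\gamma\int_0^T|a|\,dt\le\frac12(\alpha+1)^2$. So $|a(t_1)|\le\zeta/2$ at some time $t_1\le T$. With the bound on $b$ from Lemma 6, we obtain
$$|v(t_1)-v_0|\le\zeta,\qquad U(t_1)\text{ satisfies (6)}.\tag{12}$$

*The hidden layer is then trapped.* Apply Theorem 4 with $U^\circ=U(t_1)$. Inequality (11) holds after $t_1$ for as long as $|U(t)-U^\circ|\le\gamma$. During this time, $|\dot U|\le|a|$ gives
$$|U(t)-U^\circ|\le\int_{t_1}^t|a|\,ds\le\frac{\zeta^2}{2\gamma}\le\frac\gamma2 .$$
By continuity, the distance never reaches $\gamma$. Hence (7) holds at all times, which proves (a).

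*The flow stops.* By (11) and the second inequality in (7), the distance $|v-v_0|$ decreases at rate at least $c/\sqrt m$ while it is positive. It reaches zero by time $T+\sqrt m/c$ and stays there. Then $a=0$, so $\dot U=0$. The final hidden layer is within $\gamma/2$ of $U^\circ$, so (7) shows that the final point is a local minimum. $\square$

The conclusion also holds for $k=1$ if $\alpha<\gamma$, since we may then take $t_1=0$ and $\zeta=\gamma$. Every problem is strictly degenerate in degree 0, with certificate $(p-\eta)/(1-p)$. Thus, at small gain, *every* unbalanced problem of our form collapses at widths $1\ll m\ll d$, including linearly separable ones.

The exponent in Theorem 7 cannot be improved. The approximation step in the next proof is a standard random feature argument, at the scale identified in [14].

**Theorem 8** *Let $k\ge1$ and $m/d^k\to\infty$. Run gradient flow from (2) on the risk $R_\ell$ of any convex, nonnegative, 1-Lipschitz loss. For every polynomial $q(z)$ of degree at most $k$ and every $\zeta>0$, there is a time $T$ independent of $d$ such that, with high probability,*
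$$R_\ell(\theta(t))\le R_\ell(q)+\zeta\qquad\text{for all }t\ge T.$$

PROOF: We first approximate $q$ using very small output weights. Let $\xi\sim N(0,1)$ and $M(\beta)=\mathbb E\sigma(\xi+\beta)$. This function is analytic and is not a polynomial. For $1\le n\le k$ we can therefore choose a smooth $\chi_n$, compactly supported in $(-1,1)$, with $\int\chi_nM^{(n)}=1$. The function
$$S_n(t)=\int\chi_n(\beta)\,\sigma(t+\beta)\,d\beta$$
has bounded derivatives of all positive orders, and $\mathbb ES_n^{(n)}(\xi)=1$.

Let $z^I$ be a monomial of degree $n$, and let $\mathrm{He}_I$ be the corresponding product of monic Hermite polynomials. Put $A_I(u)=2\chi_n(\beta)\,d^{n/2}\,\mathrm{He}_I(\sqrt d\,Pw)$. For $u=(w,\beta)$ distributed as in (2), Gaussian integration by parts gives
$$\mathbb E_u[A_I(u)\,\sigma(u\cdot\tilde x)]=z^I\;\mathbb E_\xi S_n^{(n)}\big(\xi|x|/\sqrt d\big).$$
The $L^1$ distance from the right side to $z^I$ tends to zero, because $|x|/\sqrt d\to1$ in probability.

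Let $A$ be the combination of the $A_I$ with the coefficients of $q$. Define $v^*$ by $a_j^*=A(u_j(0))/m$ and $b^*=q(0)$. Then $\mathbb E|a^*|^2\le Cd^k/m$. The expected squared $L^2$ distance between this network and its mean over the initialization is at most $\mathbb E[A(u)^2|u|^2]/m\le Cd^k/m$. Hence, in probability,
$$|a^*|\to0\qquad\text{and}\qquad R_\ell(v^*,U(0))\to R_\ell(q).$$

With high probability, $|v(0)-v^*|^2\le C_0$ for a constant $C_0$. Let $T=C_0/\zeta$. By Lemma 5(a), $\sup_{t\le T}|U(t)-U(0)|$ is bounded in probability. So (8) gives $R_\ell(v^*,U(t))\le R_\ell(q)+\zeta/2$ on $[0,T]$, with high probability. Integrating Lemma 5(b) with $v'=v^*$, we find
$$\frac1T\int_0^TR_\ell(\theta(t))\,dt\le R_\ell(q)+\frac\zeta2+\frac{C_0}{2T}=R_\ell(q)+\zeta.$$
The risk is nonincreasing, so the result follows. $\square$

**Corollary 9** *a. Suppose the problem has finite index $k\ge2$ and is strictly degenerate in degree $k-1$. The probability that hinge loss training converges to a constant network tends to 1 if $m/d^k\to0$, and to 0 if $m/d^k\to\infty$.*

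*b. For every $K\ge2$ there is a logistic model, with Bayes error below $p$, for which the following holds with high probability whenever $d\ll m\ll d^K$. Under the hinge loss the network becomes constant. Under the logistic loss its classification error comes within any prescribed distance of the Bayes error, in a time independent of $d$.*

PROOF: (a) Theorem 7 gives the first limit. By Lemma 2(b), some polynomial of degree $k$ has risk below $2p$. By Theorem 8, the risk of the wide network then falls below that of every constant and stays there.

(b) Use the third example of Section 2. Theorem 7, with $k=K$, applies to the hinge loss. The logistic risk is minimized over all functions by $q=\tau-z$, so Theorem 8 applies with $k=1$. Finally, the excess classification error tends to zero with the excess logistic risk [24]. $\square$

For the slab, which two neurons classify perfectly, the critical width is $d^2$. For a thin slab with label noise much rarer than the smaller class, the critical width exceeds any prescribed power of $d$.

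## 4 Stochastic Gradient Descent and Further Remarks

The collapse does not depend on continuous time or on exact expectations. Online stochastic gradient descent draws a fresh example $(x_n,y_n)$ at each step and sets
$$\theta_{n+1}=\theta_n+s_n\,y_n\mathbf 1\{y_nf_{\theta_n}(x_n)<1\}\,\nabla_\theta f_{\theta_n}(x_n).$$
The next theorem is proved in Appendix B.

**Theorem 10** *Assume the hypotheses of Theorem 7. Let the step sizes $s_n=s_n(d)>0$ be deterministic, with $\sum_ns_n=\infty$ and $(m+d)\sum_ns_n^2\to0$ as $d\to\infty$. Then, with high probability, $\theta_n$ converges to a network with $a=0$ and $b=1$.*

The choice $b(0)=1$ can also be relaxed. Give the threshold a constant learning rate $\kappa^2\ge1$, which amounts to using $b/\kappa$ as the parameter. The proof of Theorem 7 then applies to any fixed $b(0)$ with $|b(0)-1|\le\gamma\kappa/4$: take $\zeta=\gamma$ and enlarge $T$ to account for the initial distance to $v_0$. We have not settled the case $b(0)=0$ with $\kappa=1$.

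Our results leave open what happens for deeper networks, for mean-field scaling, and for large or non-vanishing steps, which are what the positive result [8] uses.

Finally, the analysis suggests two remedies. One is a smooth loss, as in Corollary 9(b). The other is to give the two classes equal total weight, as in [2]. Every multiplier is then forced to equal 1, so no strict certificate can exist.

## A Proof of Lemma 5

PROOF: A function $g$ is admissible at $\theta$ exactly when
$$R(f')\ge R(f_\theta)-\mathbb E[g(f'-f_\theta)]\tag{13}$$
for every integrable $f'(x,y)$. In that case $|g|\le1$.

(b) The network is linear in $v$, so the second claim is (13) with $f'=f_{(v',U)}$. The first follows from (1), since $\mathbb E|e\cdot\tilde x|\le1$ for every unit vector $e$.

(c) Let $|u|\ge\frac12$, and consider the remainder
$$D(u,\Delta)=\sigma((u+\Delta)\cdot\tilde x)-\sigma(u\cdot\tilde x)-\mathbf 1\{u\cdot\tilde x>0\}\,\Delta\cdot\tilde x .$$
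It lies between 0 and $|\Delta\cdot\tilde x|$. We claim that $\mathbb ED\le4|\Delta|^2$. This is immediate if $|\Delta|\ge\frac14$.

For smaller $\Delta$, note that $\mathbb ED$ is the first-order Taylor remainder of $\mu(u)=\mathbb E\sigma(u\cdot\tilde x)$. Let $\varphi$ be the standard Gaussian density. At $u=(w,\beta)$ with $w\ne0$, put $s=\beta/|w|$. Then
$$\nabla^2\mu(u)=\frac{\varphi(s)}{|w|}\,\mathbb E[\tilde x\tilde x^T\mid u\cdot\tilde x=0],\qquad\|\nabla^2\mu(u)\|_{\mathrm{op}}=\frac{\varphi(s)(1+s^2)^{3/2}}{|u|}\le\frac1{|u|}.$$
The segment from $u$ to $u+\Delta$ stays at distance at least $\frac14$ from the origin. The claim follows for segments that avoid $w=0$, and for the others by continuity.

Now write $\theta'-\theta=(\Delta a,\Delta b,\Delta U)$. We have
$$f_{\theta'}-f_\theta-\nabla_\theta f_\theta\cdot(\theta'-\theta)=\sum_j\Delta a_j\big(\sigma(u_j'\cdot\tilde x)-\sigma(u_j\cdot\tilde x)\big)+\sum_ja_jD(u_j,\Delta u_j).$$
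The $L^1$ norm of the right side is at most $|\Delta a||\Delta U|+4|a||\Delta U|^2$. So (13) gives
$$R(\theta')\ge R(\theta)-V\cdot(\theta'-\theta)-(\tfrac12+4|a|)\,|\theta'-\theta|^2.\tag{14}$$
Exchanging $\theta$ and $\theta'$ and adding the two inequalities proves (c).

(a) The risk is locally Lipschitz, so it is absolutely continuous along any solution. At almost every $t$, apply (14) with $V=\dot\theta(t)$ and $\theta'=\theta(t\pm s)$, and let $s\to0$. This gives $\frac d{dt}R=-|\dot\theta|^2$. The bound on the length follows from the Cauchy–Schwarz inequality.

It remains to prove existence and uniqueness. Where all $u_j\ne0$, both $f_\theta$ and $\nabla_\theta f_\theta$ depend continuously on $\theta$ in $L^1$. Inequality (13) passes to weak-* limits of $g$. The set of velocities is therefore nonempty, convex and locally bounded, with closed graph. A differential inclusion with these properties has local solutions [18, Chapter 2].

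By (1), the quantity $|u_j|^2-a_j^2$ is conserved, as in [19]. Hence $|u_j|\ge\frac12$ at all times. Part (a) prevents escape to infinity in finite time, so solutions are global. Part (c) and Gronwall's inequality give uniqueness. $\square$

## B Proof of Theorem 10

PROOF: Fix a small $\zeta>0$. Condition on an initialization for which the proof of Theorem 7 gives (12), with Lemma 6 applied on $[0,T+1]$. On this interval the flow has $|u_j|\ge\frac34$.

The conditional mean of the $n$th stochastic direction is a velocity $V_n$ at $\theta_n$. Its second moment is at most $1+|U_n|^2+(d+1)|a_n|^2$. Within bounded distance of $\theta(0)$, this is at most $G^2=C(m+d)$, and the speed of the flow is at most $G$. By hypothesis, $G^2\sum s_n^2=o(1)$.

*The iterates follow the flow up to time $t_1$.* Let $\tau_n=\sum_{i<n}s_i$ and $D_n=|\theta_n-\theta(\tau_n)|$. Let $N$ be the first index with $\tau_N\ge t_1$. Write $\mathbb E_n$ for expectation given the past. If $n<N$ and $D_n\le\frac14$, then
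$$\mathbb E_nD_{n+1}^2\le D_n^2+2\int_{\tau_n}^{\tau_{n+1}}(V_n-\dot\theta(t))\cdot(\theta_n-\theta(\tau_n))\,dt+4G^2s_n^2.$$
Replacing $\theta(\tau_n)$ by $\theta(t)$ changes the integrand by at most $2G^2s_n$. Lemma 5(c) then gives
$$\mathbb E_nD_{n+1}^2\le(1+Cs_n)D_n^2+CG^2s_n^2.$$
Stop at $N$, or earlier if $D_n>\frac14$. The stopped value of $D_n^2$ has expectation at most $CG^2\sum s_n^2=o(1)$. Since $|\theta(\tau_N)-\theta(t_1)|\le G\sup_ns_n=o(1)$, we conclude that $|\theta_N-\theta(t_1)|\to0$ in probability.

*The iterates are then trapped.* Put $U^\circ=U(t_1)$. We may assume that $|v_N-v_0|\le2\zeta$ and $|U_N-U^\circ|\le\gamma/3$, where $v_0=(0,1)$ as before. Stop when $|v_n-v_0|>1$ or $|U_n-U^\circ|>\gamma$. Until then (7) holds, and Lemma 5(b) gives
$$\mathbb E_n|v_{n+1}-v_0|^2\le|v_n-v_0|^2-2s_n(R(\theta_n)-2p)+G^2s_n^2.\tag{15}$$
So the probability of stopping because of $v_n$ is at most $4\zeta^2+o(1)$. Summing (15) from $N$ to the stopping time also gives
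$$\mathbb E\sum s_n|a_n|\le2\zeta^2/\gamma+o(1).$$

The process $U_n-U_N$ is the sum of a drift, of total length at most $\sum s_n|a_n|$, and a martingale of total variance $o(1)$. By the inequalities of Markov and Doob, both parts stay below $\gamma/3$ except with probability $6\zeta^2/\gamma^2+o(1)$.

By (15) and the almost-supermartingale theorem [23], the stopped sequence $|v_n-v_0|$ converges and the stopped sum $\sum s_n(R(\theta_n)-2p)$ is finite, almost surely. Suppose that we never stop. Then (7) and $\sum s_n=\infty$ force $v_n\to v_0$. The drift of $U_n$ has finite length and its martingale part is bounded in $L^2$, so $U_n$ converges too. The probability of failure is at most $C\zeta^2+o(1)$, and $\zeta$ is arbitrary. $\square$
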